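# Worst-Case MAX-k-SAT on Linear Formulas: Approximation at Almost the Random-Formula Exponent for k ≥ 4

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirsch showed that a $(1-\epsilon)$-approximate solution of MAX-$k$-SAT can be found in time $c^N$, where $N$ is the *number of variables* and $c<2$ does not depend on the number of clauses. We prove that if the clauses overlap little, then the exponent *decreases polynomially* with the number of clauses per variable.

A formula is *linear* if any two of its clauses share at most one variable. For fixed $k\ge4$ and $\epsilon,\gamma>0$, we give a deterministic $(1-\epsilon)$-approximation algorithm that runs in time $2^{O(N/d^{2/(k-2)-\gamma})}$ on every linear formula in $k$-CNF with $dN$ clauses, $1\le d\le N$. Up to $\gamma$, this is the exponent of Raghavendra, Rao and Schramm for refuting *random* formulas. We assume no randomness and no expansion, and linearity can be replaced by a weaker bound on the overlaps.

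We also give a polynomial-time approximation scheme for formulas with $K$ clauses in which any $j$ variables, $2\le j\le\lfloor k/2\rfloor+1$, occur together in $O(K/N^j)$ clauses. This includes all linear formulas in 3-CNF with $\Omega(N^2)$ clauses. The classical scheme for dense formulas needs $\Omega(N^3)$ clauses.

## 1 Introduction

MAX-$k$-SAT is $\mathcal{NP}$-hard to approximate beyond a constant ratio [21]. It is therefore natural to ask which parameters of a formula govern the cost of an arbitrarily good approximation. Hirsch [22] replaced the number of clauses in the exponent by the number of variables. For random formulas more is true: additional clauses make the problem easier, at a rate that is well understood. We show that for $k\ge4$ almost the same rate holds in the worst case, provided that the clauses overlap little.

**Basic definitions.** A formula $F$ in $k$-CNF is a multiset of $K$ nonempty clauses, each having at most $k$ literals on distinct variables. We denote the number of variables occurring in $F$ by $N$, and call $d=K/N$ the *density* of $F$. The largest number of clauses satisfied by one assignment is $\mathrm{OptVal}(F)$; it is at least $K/2$. A *$(1-\epsilon)$-approximate solution* satisfies at least $(1-\epsilon)\mathrm{OptVal}(F)$ clauses.

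The *$j$-th overlap* $\Delta_j$ is the largest number of clauses that contain the same $j$ variables, with any signs. The formula is *linear* if $\Delta_2\le1$.

Running times are stated up to a factor polynomial in the size of the input. This polynomial and the constants in $O(\cdot)$ may depend on $k$ and on the fixed accuracy parameters, such as $\epsilon$ and $\gamma$.

**Worst-Case Time Bounds for Arbitrary Formulas.** Hirsch's random walk [22] finds a $(1-\epsilon)$-approximate solution in time $(2-\Omega(\epsilon/k))^N$. The base was improved in [17,3,10]. Exact solutions can be found in time $c^N$ with $c<2$, by Williams [30] for $k=2$ and by recent work [11,4] for larger $k$.

The refutations of the Exponential Time Hypothesis [13,27] lead to an exact $2^{O(N/\sqrt{\log N})}$-time algorithm for formulas of bounded density [26]. After sampling $O(N/\epsilon^2)$ clauses, one gets the same bound for approximating any formula. This exponent is still $N^{1-o(1)}$.

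**Dense Formulas.** Arora, Karger and Karpinski [6] gave a polynomial-time approximation scheme for formulas with $\Omega(N^k)$ distinct clauses. Fotakis, Lampis and Paschos [18] obtained time $2^{O(N^{1-\beta}\log N)}$ for $N^{k-1+\beta}$ distinct clauses. They also showed that sparse instances can be hidden among $N^{k-1}$ clauses, so density alone does not help below this point. A linear formula has only $O(N^2)$ distinct clauses. For $k\ge3$, these algorithms give nothing for it.

**Random Formulas.** Raghavendra, Rao and Schramm [28] strongly refute a random formula of density $d$ in time $2^{\tilde O(N/d^{2/(k-2)})}$, where $\tilde O$ hides polylogarithmic factors. This exponent is optimal for the sum-of-squares hierarchy [25].

The assumption of randomness has been weakened in two directions. Guruswami, Kothari and Manohar [20] refute formulas in which the variables of the clauses are arbitrary but the signs are randomly perturbed. In the other direction, near-optimal assignments can be found for arbitrary signs if the underlying hypergraph is random or has suitable expansion [2,15,5]. We make neither assumption.

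**Local Search and Our Results.** Let $k\ge4$ and $1/N\le p\le1$. We call $F$ *$p$-spread* if

$$\Delta_j\le d\,p^{\,j-1}\quad(2\le j\le\lfloor k/2\rfloor)\qquad\text{and}\qquad \Delta_{\lfloor k/2\rfloor}\,\Delta_{\lceil k/2\rceil}\le d^2p^{\,k-2}.\tag{1}$$

For even $k$ the second condition follows from the first.

Our main result (Theorem 2) is a deterministic $(1-\epsilon)$-approximation algorithm for $p$-spread formulas with running time $2^{O(p^{1-\gamma}N)}$, for any fixed $\gamma>0$. Under a stronger bound on the overlaps, a simpler construction works for all $k\ge2$ and can run in polynomial time (Theorem 7). For linear formulas of density $1\le d\le N$ we get the following bounds.

| Clause length | Running time | When $K=\Theta(N^2)$ |
|---|---|---|
| $k=3$ | $2^{O((N/d)\log 2d)}$ | polynomial |
| $k=4$ | $2^{O(N/d^{1-\gamma})}$ | $2^{O(N^\gamma)}$ |
| $k\ge5$ | $2^{O(N/d^{2/(k-2)-\gamma})}$ | $2^{O(N^{1-2/(k-2)+\gamma})}$ |

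For $k\le4$, a power of $d$ above $1$ would solve 3-SAT with $m$ clauses in time $2^{m^{1-\Omega(1)}}$. For $k\ge4$, a power above $2/(k-2)$ would improve on [28] even for random formulas. We obtain no improvement for arbitrary formulas or for formulas of bounded density.

As in [22], we run a polynomial-time local search from many starting points. The difference is that we compute these points instead of drawing them at random. Local search is guided by the *scores* of the variables, that is, by the gains from changing them. We show that some nearly optimal point can be recovered from its scores, and that a spread formula has few essentially different vectors of scores.

Several ingredients come from earlier work.

- Covering the gradients of a polynomial by a short list is a basic device in nonlinear large deviations [12,16].
- Matrices indexed by sets of variables, and the removal of their heavy rows, come from work on locally decodable codes and Kikuchi matrices [23,9,29,20].
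- The fact that logarithmically many matrix averages determine the others appears in [1,8]. Our way of selecting them is a deterministic form of Maurey's sampling argument.
- Long chains of constraints were introduced by Kothari and Manohar [24] for locally correctable codes.

The chains of [24] arise by adding equations that every codeword satisfies. An optimal assignment for MAX-$k$-SAT need not satisfy any such equations. We use a spectral argument that inserts chains at an *arbitrary* point, and an arrangement of two chains that handles odd $k$.

**Organization of the Paper.** Section 2 gives the algorithm and its analysis. Section 3 treats weights and larger domains, the polynomial-time scheme, and the limits to improvement. Section 4 lists open questions.

## 2 Main Result

We write $1$ for true and $-1$ for false. Let $f$ be the multilinear polynomial that counts the satisfied clauses of $F$. For $x\in[-1,1]^N$, the value $f(x)$ is the expected number of satisfied clauses when the variables are set independently with means $x_v$.

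The *score* of a variable $v$ at $x$ is the partial derivative $\partial_vf(x)$. It does not depend on $x_v$. If $v$ occurs in $d_v$ clauses, then $|\partial_vf(x)|\le d_v/2$. Most of this section is devoted to the following lemma.

**Lemma 1** *Fix $k\ge4$ and $\eta,\gamma>0$. Given a $p$-spread formula in $k$-CNF, one can compute in deterministic time $2^{O(p^{1-\gamma}N)}$ a list $\mathcal G\subset\mathbb R^N$ such that for every $x\in[-1,1]^N$ some $g\in\mathcal G$ satisfies*

$$\sum_v|g_v-\partial_vf(x)|\le\eta K.$$

Approximate scores do not determine an optimal assignment, because many scores may be close to zero. We therefore subtract a small quadratic term from $f$. This makes each coordinate of the optimum a Lipschitz function of its score. Let $\mathrm{clip}(a)$ be the point of $[-1,1]$ nearest to $a$.

**Algorithm 1**

**Input:** *A $p$-spread formula $F$ in $k$-CNF.*

**Output:** *A $(1-\epsilon)$-approximate solution for $F$.*

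**Method:**

1. Put $\lambda=\epsilon/(2k)$. Compute the list $\mathcal G$ of Lemma 1 for $\eta=\epsilon\lambda/2$.
2. For each $g\in\mathcal G$:
   - (a) Start at the point $x$ with $x_v=\mathrm{clip}\bigl(g_v/(\lambda d_v)\bigr)$.
   - (b) For $v=1,\dots,N$, replace $x_v$ by $1$ if the current score of $v$ is nonnegative, and by $-1$ otherwise.
3. Return the best assignment obtained. □

**Theorem 2** *Fix $k\ge4$ and $\epsilon,\gamma>0$. On every $p$-spread formula in $k$-CNF, Algorithm 1 returns a $(1-\epsilon)$-approximate solution. It is deterministic and runs in time $2^{O(p^{1-\gamma}N)}$.*

**PROOF.** Let $x^*$ maximize $f(x)-\frac\lambda2\sum_vd_vx_v^2$ over $[-1,1]^N$. Since $\sum_vd_v\le kK$,

$$f(x^*)\ge\mathrm{OptVal}(F)-\epsilon K/4.$$

No change of a single coordinate improves $x^*$. As a function of $x_v$ alone, the objective is a constant plus $x_v\,\partial_vf(x^*)-\lambda d_vx_v^2/2$. Hence

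$$x^*_v=\mathrm{clip}\bigl(\partial_vf(x^*)/(\lambda d_v)\bigr).$$

Take the vector $g\in\mathcal G$ that Lemma 1 provides for $x^*$, and let $x$ be the corresponding starting point. The function clip does not increase distances, so

$$|f(x)-f(x^*)|\le\sum_v\frac{d_v}2|x_v-x_v^*|\le\frac1{2\lambda}\sum_v|g_v-\partial_vf(x^*)|\le\frac{\epsilon K}4.$$

Step 2(b) never decreases $f$. It therefore produces an assignment satisfying at least $\mathrm{OptVal}(F)-\epsilon K/2\ge(1-\epsilon)\mathrm{OptVal}(F)$ clauses. Each vector of the list is processed in polynomial time. □

**Corollary 3** *Fix $k\ge4$ and $\epsilon,\gamma>0$. For every linear formula in $k$-CNF of density $1\le d\le N$, a $(1-\epsilon)$-approximate solution can be found in deterministic time $2^{O(N/d^{2/(k-2)-\gamma})}$.*

**PROOF.** Here $\Delta_j\le1$ for all $j\ge2$, so (1) holds with $p=d^{-2/(k-2)}\ge1/N$. □

It remains to prove Lemma 1. For vectors in $\mathbb R^N$ we use the normalized norms $\|y\|_1=\frac1N\sum_v|y_v|$ and $\|y\|_2=(\frac1N\sum_vy_v^2)^{1/2}$. For matrices, $\|M\|$ is the operator norm and $\langle M,M'\rangle=\mathrm{tr}(M^{\mathsf T}M')$. We write $y_S=\prod_{i\in S}y_i$.

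### 2.1 Listing the values of a balanced system

Let $\Phi=(\phi_1,\dots,\phi_N)$ be multilinear polynomials in $n=O(N)$ variables. We call $\Phi$ a *$q$-balanced system* if each $\phi_v$ is given as a sum $\sum_ec_e\,y_{L_e}y_{R_e}$, where $L_e$ and $R_e$ are disjoint sets of size $O(1)$, and

$$\sum_{e:\,T\subseteq L_e}|c_e|=O(q^{|T|}),\qquad\sum_{e:\,T\subseteq R_e}|c_e|=O(q^{|T|})\tag{2}$$

for every set $T$, including the empty set. The same monomial may occur several times in the sum.

**Lemma 4** *Fix $\delta>0$, and let $1/N\le q\le1$. Given a $q$-balanced system $\Phi$, one can compute in deterministic time $2^{O(qN\log(2/q))}$ a list such that for every $y\in[-1,1]^n$ some vector $g$ of the list satisfies $\|g-\Phi(y)\|_1\le\delta$.*

**PROOF.** It suffices to obtain error $5\delta$. We may assume $q\le1/2$, since replacing a larger $q$ by $1/2$ only changes the constants in (2).

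*Step 1: from polynomials to matrices of bounded norm.* Let $\pi$ be the distribution of a random subset of $\{1,\dots,n\}$ that contains each element independently with probability $q$. Fix $v$. For subsets $X,Y$ put

$$G(X,Y)=\sum_ec_e\Pr_{I\sim\pi}\,[\,I\triangle L_e=X,\ I\triangle R_e=Y\,],$$

where $\triangle$ is symmetric difference. Define $\bar G$ in the same way with $|c_e|$ in place of $c_e$. For $y\in\{-1,1\}^n$ we have $y_{I\triangle L_e}\,y_{I\triangle R_e}=y_{L_e}y_{R_e}$, and hence

$$\sum_{X,Y}G(X,Y)\,y_Xy_Y=\phi_v(y).\tag{3}$$

Row $X$ of $\bar G$ has sum $\sum_e|c_e|\,\pi(X\triangle L_e)=\pi(X)\alpha(X)$, where

$$\alpha(X)=\sum_e|c_e|\prod_{i\in L_e}\omega_i(X),\qquad \omega_i(X)=\begin{cases}(1-q)/q,&i\in X,\\ q/(1-q),&i\notin X.\end{cases}$$

Under $\pi$ the $\omega_i$ are independent, with mean $1$ and second moment $\frac1q+\frac1{1-q}-3\le\frac1q$. By (2),

$$\mathbb E_\pi\,\alpha^2\le\sum_{e,e'}|c_e||c_{e'}|\,q^{-|L_e\cap L_{e'}|}\le\sum_e|c_e|\sum_{T\subseteq L_e}q^{-|T|}\sum_{e':\,T\subseteq L_{e'}}|c_{e'}|=O(1).$$

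Thus the rows of $\bar G$ with $\alpha(X)>\Lambda$ have total sum at most $\mathbb E_\pi\alpha^2/\Lambda=O(1/\Lambda)$. By Markov's inequality and $qN\ge1$, the rows with $|X|>\ell$ have total sum $O(qN/\ell)$. The same estimates hold for columns, with $R_e$ in place of $L_e$.

Choose $\Lambda=O(1)$ and $\ell=O(qN)$, the same for all $v$, so that all these rows and columns together have sum at most $\delta$. Replace them by zeros in $G$, and call the result $G'$. Let

$$M(X,Y)=\frac{G'(X,Y)}{\sqrt{\pi(X)\pi(Y)}}\qquad(|X|,|Y|\le\ell).$$

For any vectors $a,b$, the Cauchy–Schwarz inequality gives

$$|a^{\mathsf T}Mb|^2\le\Bigl(\sum_{X,Y}|G'(X,Y)|\frac{a_X^2}{\pi(X)}\Bigr)\Bigl(\sum_{X,Y}|G'(X,Y)|\frac{b_Y^2}{\pi(Y)}\Bigr)\le\Lambda^2\sum_Xa_X^2\sum_Yb_Y^2.$$

So the symmetric matrix $M_v=(M+M^{\mathsf T})/2$ has norm at most $\Lambda$. Its dimension $D$ satisfies $Dq^\ell\le(1+q)^n$, whence $\log D=O(qN\log(2/q))$. Each entry can be computed in polynomial time. We may round the entries to rationals with precision $\delta/D$, which affects only the constants.

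Let $\mathcal P$ be the set of positive semidefinite $D\times D$ matrices of trace at most $1$. For $y\in\{-1,1\}^n$ put $\rho_y=\psi\psi^{\mathsf T}\in\mathcal P$, where $\psi(X)=\sqrt{\pi(X)}\,y_X$. For $y\in[-1,1]^n$, let $\rho_y$ be the expectation of this matrix over independent signs with means $y_i$. By (3) and multilinearity,

$$|\langle M_v,\rho_y\rangle-\phi_v(y)|\le\delta\qquad\text{for all }v\text{ and all }y\in[-1,1]^n.\tag{4}$$

*Step 2: selecting a few coordinates.* Put

$$E_v=M_v\otimes M_v-\frac1N\sum_uM_u\otimes M_u.$$

We find $v_1,\dots,v_m$ with $m=O(\log D)$ and $\|\frac1m\sum_iE_{v_i}\|\le\delta^2$.

Let $\nu=2\lceil\log_2D\rceil$, and let $|A|_\nu=(\mathrm{tr}\,A^\nu)^{1/\nu}$ be the Schatten norm of a symmetric $D^2\times D^2$ matrix $A$. Then $\|A\|\le|A|_\nu\le2\|A\|$, and so $|E_v|_\nu\le4\Lambda^2$. We use the following inequality, valid for all $\nu\ge2$ [7]:

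$$|A+E|_\nu^2+|A-E|_\nu^2\le2|A|_\nu^2+2(\nu-1)|E|_\nu^2.$$

The matrices $E_v$ average to zero. By convexity, the average of $|A-E_v|_\nu^2$ is at least $|A|_\nu^2$. Hence for every $A$ some $v$ satisfies

$$|A+E_v|_\nu^2\le|A|_\nu^2+32\nu\Lambda^4.$$

Starting from $A=0$, we add $m=\lceil32\nu\Lambda^4/\delta^4\rceil$ matrices $E_v$, each time choosing one that minimizes the Schatten norm of the sum. This gives the required coordinates.

Let $Z$ be the difference of two matrices in $\mathcal P$. Then $Z\otimes Z$ has trace norm at most $4$, and $\langle M_v\otimes M_v,Z\otimes Z\rangle=\langle M_v,Z\rangle^2$. Therefore

$$\frac1N\sum_v\langle M_v,Z\rangle^2\le\frac1m\sum_{i=1}^m\langle M_{v_i},Z\rangle^2+4\delta^2.\tag{5}$$

*Step 3: guessing the selected coordinates.* Consider all vectors $b\in[-\Lambda,\Lambda]^m$ whose entries are multiples of $\delta$. There are $2^{O(m)}=D^{O(1)}$ of them. For each $b$, find $\rho^b\in\mathcal P$ that minimizes $\max_i|\langle M_{v_i},\rho\rangle-b_i|$ up to an additive error $\delta$. This is a semidefinite program over a bounded set and takes time $D^{O(1)}$. Put the vector $(\langle M_v,\rho^b\rangle)_{v=1}^N$ in the list.

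Given $y$, take $b$ with $|\langle M_{v_i},\rho_y\rangle-b_i|\le\delta$ for all $i$. Then $Z=\rho^b-\rho_y$ satisfies $|\langle M_{v_i},Z\rangle|\le3\delta$ for all $i$. By (4) and (5), the listed vector is within $\sqrt{13}\,\delta+\delta\le5\delta$ of $\Phi(y)$ in the norm $\|\cdot\|_1$. □

### 2.2 Chains

**Preparing the polynomial.** Expand each clause into at most $2^k$ monomials, without collecting equal ones. Replace $d$ by $\lceil2^kd\rceil$. This changes $d$ by a constant factor, since $d\ge1/k$. We obtain

$$f=\sum_ic_i\,x_{U_i},\qquad|c_i|\le1,\quad|U_i|\le k,$$

with at most $dN$ terms. From now on $\Delta_j$ counts terms instead of clauses, and (1) still holds. We use nothing else about $f$.

Next, replace a variable that occurs in $m$ terms by $\lceil m/d\rceil$ copies, each occurring in at most $d$ terms. There are at most $(k+1)N$ copies, and no overlap increases. When each copy has the value of its original variable, the score of that variable is the sum of the scores of its copies. So it suffices to list the scores of the new polynomial, and we may assume

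$$\Delta_1\le d.$$

Finally, we may treat the terms of each degree separately and take all sums of vectors from the resulting lists. Terms of degree at most $1$ contribute constant scores. We thus assume that all terms have the same degree $r$, where $2\le r\le k$. Our task is to approximate $\nabla f(x)/d$ in the norm $\|\cdot\|_1$ within an arbitrarily small constant.

Define the symmetric multilinear map

$$P(y^1,\dots,y^{r-1})_v=\frac1{(r-1)!\,d}\sum_{i:\,v\in U_i}c_i\sum_{(u_1,\dots,u_{r-1})}y^1_{u_1}\cdots y^{r-1}_{u_{r-1}},$$

where the inner sum is over the orderings of $U_i\setminus\{v\}$. Then $\nabla f(x)/d=P(x,\dots,x)$. Let $B(y^2,\dots,y^{r-1})$ be the matrix of the map $y^1\mapsto P(y^1,\dots,y^{r-1})$. This matrix is symmetric. If its arguments lie in $[-1,1]^N$, then the absolute values in each of its rows sum to at most $1$.

**Why chains help.** Consider a linear formula and $r=k$. A score has about $d$ terms with $k-1$ variables each. Applied directly, Lemma 4 would need $d\,q^{\lfloor k/2\rfloor}\ge1$. Multiplying by a matrix $B$ increases the number of terms by a factor of about $d$, but increases the degree by only $k-2$. For a long product, the requirement approaches $d\,q^{(k-2)/2}\ge1$, which is the one we want. The next lemma inserts such a product at a constant cost.

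**Lemma 5** *Let $B$ be a symmetric $N\times N$ matrix in which the absolute values in each row sum to at most $1$. Let $t\ge1$, $0<\theta<1$ and $C=\theta^{-2t-1}$. For every $y\in[-1,1]^N$ there is $z\in[-1,1]^N$ such that*

$$\|By-C\,B^{t+1}z\|_1\le2\theta.$$

**PROOF.** Let $\tilde y$ be the orthogonal projection of $y$ onto the span of the eigenvectors whose eigenvalues exceed $\theta$ in absolute value. Then $\|B(y-\tilde y)\|_1\le\|B(y-\tilde y)\|_2\le\theta$. Also, $\tilde y=B^tw$ for some $w$ with $\|w\|_2\le\theta^{-t}$.

Put $z_v=\mathrm{clip}(w_v/C)$. Then $|w_v-Cz_v|\le w_v^2/C$, so $\|w-Cz\|_1\le\theta$. Since $B$ does not increase the norm $\|\cdot\|_1$, we get $\|B\tilde y-CB^{t+1}z\|_1\le\theta$. □

We also need to count the chains of terms that pass through prescribed variables. Put $h=\lfloor k/2\rfloor\ge2$. For a set $T$ of variables, define a symmetric matrix $Q_T$ by

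$$Q_T(u,u')=\frac1d\,\#\{i:T\cup\{u,u'\}\subseteq U_i\}$$

for distinct $u,u'\notin T$, with all other entries zero. Its entries are at most $\Delta_{|T|+2}/d$, and its row sums are at most $k\Delta_{|T|+1}/d$. If $T$ is nonempty, the sum of all its entries is at most $k^2\Delta_{|T|}/d$.

Call a sequence of sets $T_1,\dots,T_s$ *admissible* if $|T_i|\le h-1$ for odd $i$, and $|T_i|\le\lceil k/2\rceil-1$ for even $i$.

**Lemma 6** *Assume (1) and $\Delta_1\le d$. Let $T_1,\dots,T_s$ be admissible, where $s=O(1)$, and put $\tau=\sum_i|T_i|$.*

*(a) The row sums of $Q_{T_1}\cdots Q_{T_s}$ are $O(p^\tau)$.*

*(b) If $s$ is odd, the entries of $Q_{T_1}\cdots Q_{T_s}$ are $O(p^{(\tau+1)s/(s+1)})$.*

**PROOF.** (a) If $|T_i|\le h-1$, then the row sums of $Q_{T_i}$ are at most $kp^{|T_i|}$.

The only other possibility is $|T_i|=h$, with $k$ odd and $i$ even. In this case we group $Q_{T_i}$ with the preceding factor. A row sum of $Q_{T_{i-1}}Q_{T_i}$ is at most the largest entry of the first matrix times the sum of all entries of the second. This is at most

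$$\frac{k^2\,\Delta_{|T_{i-1}|+2}\,\Delta_h}{d^2}\le k^2p^{|T_{i-1}|+h}.$$

The inequality follows from the first condition in (1) if $|T_{i-1}|\le h-2$, and from the second if $|T_{i-1}|=h-1$. The groups are disjoint, and multiplying the bounds on row sums proves (a).

(b) If no $T_i$ is empty, then $\tau\ge s$. Hence $\tau\ge(\tau+1)s/(s+1)$, and (a) suffices.

Otherwise, take $i$ with $T_i=\emptyset$. The entries of $Q_\emptyset$ are at most $\Delta_2/d\le p$. The sequence $T_1,\dots,T_{i-1}$ is admissible. Since $s$ is odd, so is $T_s,\dots,T_{i+1}$. Thus (a) bounds the row sums of the product to the left of $Q_{T_i}$. By symmetry of the matrices, it also bounds the column sums of the product to the right. Every entry of the whole product is therefore $O(p^{\tau+1})$. □

### 2.3 Proof of Lemma 1

Fix an odd $t$ with $1/(t+1)\le\gamma/2$, and put $q=p^{t/(t+1)}$. Then $q\ge p\ge1/N$ and $q\log(2/q)=O(p^{1-\gamma})$. So Lemma 4, applied to a $q$-balanced system, runs within the required time.

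If $r=2$, then $\nabla f/d$ is itself $q$-balanced: let $L_e$ consist of the single variable of a term, and let $R_e$ be empty. Assume now that $r\ge3$, and fix a small $\theta>0$.

*Inserting two chains.* Let $x\in[-1,1]^N$. Apply Lemma 5 to the matrix $B=B(x,\dots,x)$ and the vector $x$. We obtain $z\in[-1,1]^N$ such that $y=B^tz$ satisfies

$$\|P(x,\dots,x)-C\,P(y,x,\dots,x)\|_1\le2\theta.$$

Note that $y\in[-1,1]^N$. By symmetry, $P(y,x,\dots,x)=B'x$ for $B'=B(y,x,\dots,x)$. Apply Lemma 5 to $B'$ and $x$, with $\theta/C$ in place of $\theta$. We obtain a constant $C'$ and $z'\in[-1,1]^N$ such that

$$\bigl\|P(x,\dots,x)-CC'\,P\bigl(B^tz,\,(B')^tz',\,x,\dots,x\bigr)\bigr\|_1\le4\theta.\tag{6}$$

The constants $C$ and $C'$ depend only on $\theta$ and $t$.

Now consider the system of polynomials

$$\Phi=P\bigl(B_1\cdots B_t\,z,\ B'_1\cdots B'_t\,z',\ y^3,\dots,y^{r-1}\bigr).$$

Here $z,z',y^3,\dots,y^{r-1}$ are separate blocks of $N$ variables. Each $B_i$ and each $B'_i$ is the matrix $B(\cdots)$ applied to $r-2$ further blocks of its own. The system is multilinear, has $O(N)$ variables, and can be written out in polynomial time.

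By (6), every vector $\nabla f(x)/d$ is within $4\theta$ of $CC'$ times a value of $\Phi$ at a point with all coordinates in $[-1,1]$. Suppose that $\Phi$ is $q$-balanced. We apply Lemma 4 with $\delta=\theta/(CC')$ and multiply the list by $CC'$. The result approximates every $\nabla f(x)/d$ within $5\theta$, as required. It remains to check that $\Phi$ is $q$-balanced.

*The terms of $\Phi$.* Call a term of $f$ together with an ordering of its variables a *link*. A term of $\phi_v$ is specified by:

- a root link $(v,u_0,u'_0,\dots)$;
- a first chain of links $(u_{i-1},u_i,\dots)$, for $i=1,\dots,t$;
- a second chain of links $(u'_{i-1},u'_i,\dots)$, for $i=1,\dots,t$.

Call the entries indicated by dots *leaves*. The root link has $r-3$ leaves, and every other link has $r-2$. Each leaf position has its own block, and the leaf selects one variable of that block. The monomial is the product of these variables and $z_{u_t}z'_{u'_t}$. Each link contributes to the coefficient a factor of absolute value at most $1/((r-1)!\,d)$.

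*Dividing the terms.* We assign each block to the left or to the right, which defines $L_e$ and $R_e$. Divide the leaf positions of each link into two parts as evenly as possible.

The root link sends one part to each side. Both parts have size at most $h-1$.

Every other link has a smaller part, of size $\lfloor(r-2)/2\rfloor\le h-1$, and a larger part, of size $\lceil(r-2)/2\rceil\le\lceil k/2\rceil-1$. If the sizes are equal, we name the parts arbitrarily. In the first chain, the left side receives the smaller part of each odd-numbered link, the larger part of each even-numbered link, and the block $z$. The other blocks of this chain go to the right. In the second chain we do the same with left and right exchanged.

*Checking (2).* By symmetry it suffices to consider the left side. Let $T$ be contained in some $L_e$. It prescribes a set $T_0$ of leaves in the root link, sets $T_1,\dots,T_t$ in the first chain, and sets $T'_1,\dots,T'_t$ in the second chain. It may also prescribe $u_t$. By construction, both sequences

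$$T_1,\dots,T_t\qquad\text{and}\qquad T_0,T'_1,\dots,T'_t$$

are admissible. Let $\tau_1$ be the number of elements of $T$ that belong to the first chain, counting $u_t$ if it is prescribed. Put $\tau_2=|T|-\tau_1$.

Fix $u_0$. The total absolute weight of the first chains that start at $u_0$ and agree with $T$ is bounded by an entry of $Q_{T_1}\cdots Q_{T_t}$ if $u_t$ is prescribed, and by a row sum otherwise. Since $t$ is odd, Lemma 6 gives $O(q^{\tau_1})$ in both cases, uniformly in $u_0$.

The remaining sum, over the root link and the second chain, is at most the sum of row $v$ of $Q_{T_0}Q_{T'_1}\cdots Q_{T'_t}$. By Lemma 6(a), this is $O(p^{\tau_2})=O(q^{\tau_2})$. The product of the two bounds is $O(q^{|T|})$. This proves (2), and completes the proofs of Lemma 1 and Theorem 2. □

## 3 Generalizations and improvements

### 3.1 Weighted MAX-k-SAT and MAX-k-CSP

Theorem 2 holds for clauses with positive weights, where $K$ and $\Delta_j$ denote total weights. To see this, scale the weights so that their average is $1/\epsilon$, round them down, and repeat each clause accordingly. At most an $\epsilon$ fraction of the weight is lost. The resulting formula has polynomial size and satisfies (1) with $O(p)$ in place of $p$. If this new value exceeds $1$, exhaustive search meets the time bound.

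The theorem also holds for constraints on at most $k$ variables over a domain of fixed size $\sigma$, provided that each constraint is satisfiable on its own. Represent a variable $v$ by a probability vector $x_v\in\mathbb R^\sigma$. The expected number of satisfied constraints is a polynomial $f$ in $\sigma N$ variables. It has at most $\sigma^kK$ terms, all with coefficient $1$, and its overlaps are at most $\sigma^k\Delta_j$. So the proof of Lemma 1 applies to it.

In the proof of Theorem 2, replace $x_v^2$ by the squared Euclidean length of $x_v$, and replace clip by Euclidean projection onto the simplex. This projection does not increase Euclidean distances. In step 2(b), give $v$ a value of largest score. The total loss is $O((\lambda+\eta/\lambda)K)$, while the optimum is at least $\sigma^{-k}K$. Sufficiently small constants $\lambda$ and $\eta$ give the result.

### 3.2 A polynomial-time approximation scheme

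If we also control the overlaps of $\lfloor k/2\rfloor+1$ variables, then chains are unnecessary and $\gamma$ disappears from the bound.

**Theorem 7** *Fix $k\ge2$ and $\epsilon>0$. Let $1/N\le p\le1$, and let $F$ be a formula in $k$-CNF with $\Delta_j\le dp^{\,j-1}$ for $2\le j\le\lfloor k/2\rfloor+1$. Then a $(1-\epsilon)$-approximate solution for $F$ can be found in deterministic time $2^{O(pN\log(2/p))}$.*

**PROOF.** Prepare $f$ as in Subsection 2.2, so that also $\Delta_1\le d$. Each term of $\partial_vf/d$ has at most $k-1\le2\lfloor k/2\rfloor$ variables. Divide them into sets $L_e$ and $R_e$ of size at most $\lfloor k/2\rfloor$. For $|T|\le\lfloor k/2\rfloor$, each sum in (2) is at most $\Delta_{|T|+1}/d\le p^{|T|}$, and for larger $T$ it is zero. Hence $\nabla f/d$ is $p$-balanced. We use the list given by Lemma 4 in step 1 of Algorithm 1. □

**Corollary 8** *Fix $k\ge2$ and $c\ge1$. MAX-$k$-SAT has a deterministic polynomial-time approximation scheme on formulas with $\Delta_j\le cK/N^j$ for $2\le j\le\lfloor k/2\rfloor+1$. In particular, it has one on linear formulas in 3-CNF with at least $N^2/c$ clauses.*

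**PROOF.** For $N\ge c$, take $p=c/N$ in Theorem 7. □

For a linear formula in 3-CNF of density $1\le d\le N$, the choice $p=1/d$ gives the bound stated in the introduction. Theorem 7 also contains the bounds of [6,18] for MAX-$k$-SAT. Indeed, a formula with $\Omega(N^{k-1+\beta})$ clauses, all distinct, has $\Delta_j=O(N^{k-j})$, so we can take $p=O(N^{-\beta})$.

### 3.3 Limits to improvement

For $k\le4$, the usual copying of variables (cf. [18]) relates our exponent to the worst-case complexity of 3-SAT.

**Proposition 9** *Fix $k\ge2$, $0<\beta<1$ and $\gamma>0$. Suppose that for every $\epsilon>0$, linear formulas in $k$-CNF of density $d=\Theta(N^\beta)$ can be $(1-\epsilon)$-approximated in time $2^{O(N/d^{1+\gamma})}$. Then 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-c})}$ for some $c>0$.*

**PROOF.** We use Dinur's PCP theorem of quasilinear size [14], followed by the reduction from 3-SAT to MAX-2-SAT in [19]. Together they turn an instance of 3-SAT into a formula $H$ in 2-CNF with $n\le m\,\mathrm{polylog}\,m$ variables and $\Theta(n)$ clauses. For an absolute constant $\epsilon_0>0$, a $(1-\epsilon_0)$-approximation of $\mathrm{OptVal}(H)$ decides the instance.

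Replace each clause $(a\vee b)$ by $(a\vee z)$ and $(\bar z\vee b)$, where $z$ is a fresh variable. This preserves the minimum number of falsified clauses. So, after adjusting $\epsilon_0$, we may assume that $H$ is linear.

Make $s=\lceil n^{\beta/(1-\beta)}\rceil$ copies of each variable. Replace each 2-clause by all its $s^2$ versions on the copies. Replace each 1-clause by its $s$ versions, each taken $s$ times. The new formula is linear, with $N=ns$ and $d=\Theta(s)=\Theta(N^\beta)$.

The value of an assignment for it is $s^2$ times the multilinear polynomial of $H$, evaluated at the averages of the copies. Hence its optimum is $s^2\,\mathrm{OptVal}(H)$. The assumed algorithm therefore decides the instance in time $2^{O(n/s^\gamma)}$. □

**Remark 10** *For $k\ge4$, our exponent is tied to that for random formulas. Take a random formula with clauses of length $k$ and density $d=N^\beta$, where $0<\beta<1$. A given clause shares two variables with some other clause with probability $O(d/N)$. Deleting all such clauses leaves a linear formula, and with high probability removes only $o(K)$ clauses.*

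*A deterministic approximation algorithm for the remaining formula yields an upper bound on the original optimum that is valid for every input. With high probability this bound is at most $(1-2^{-k}+O(\epsilon))K$, so it strongly refutes the formula. Hence a power of $d$ above $2/(k-2)$ in Corollary 3 would improve the exponent of [28] and go below the sum-of-squares bound of [25].*

## 4 Conclusion

For $k\ge4$, every linear formula of density $1\le d\le N$ can be approximated to any fixed accuracy with almost the exponent known for refuting a random formula of that density. The algorithm extends to all formulas satisfying (1). When the clauses are evenly spread over the sets of at most $\lfloor k/2\rfloor+1$ variables, polynomial time suffices.

### 4.1 Further work

Lemma 1 covers the scores at all points of the cube, and we used it at only one point. The same list may help to estimate partition functions, or to describe the local optima of a spread formula. The hidden constants are very large, and the algorithm is not practical in its present form.

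### 4.2 Open Questions

1. Remove the loss $\gamma$ from Theorem 2. In particular, is there a quasipolynomial-time approximation scheme for linear formulas in 4-CNF with $\Omega(N^2)$ clauses?
2. Obtain the same running times in polynomial space. The matrices of Lemma 4 have size $2^{O(qN\log(2/q))}$.
3. For odd $k\ge5$, determine how far the second condition in (1) can be weakened.
4. Determine how many restarts a random walk in the style of [22] needs on linear formulas of density $d$.
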